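# Value-Based Routing When Calls Cannot Be Interrupted: How Handling Times Determine the Optimal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the call center network with transfers of Ata and Kaşıkaralar (2026) when calls cannot be interrupted and handling times need not be exponential. We ask how far the best long-run value falls below the value of the nominal plan. We assume constant demand and staffing, handling times with bounded hazard rates and finite variances, and a nondegenerate plan that fills every pool and would not gain from abandonment. The answer depends on a matrix of Laplace transforms. With order $n$ agents, the loss is $o(\sqrt n)$ if the determinant of this matrix is an outer function, and it has order $\sqrt n$ otherwise. One scalar equation gives the loss up to a logarithmic change in $n$. The loss is at least of order $n^{1/3}$, and every exponent in $[1/3,1/2]$ occurs for a single planning problem. For lognormal handling times with largest log-standard deviation $\sigma$, it is at least of order $\sqrt n\exp(-\frac{\sigma}{2}\sqrt{\log n})$, and this order is exact under explicit conditions.

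## 1 Introduction

Ata and Kaşıkaralar (2026) model a call center in which the value of a call depends on who answers it, and in which a call may be transferred for a second service. They center their analysis on a nominal plan that maximizes value. In checking that this plan is unique, they record that it has $I+K$ basic activities, where $I$ and $K$ are the numbers of classes and pools.

This count has a consequence that they do not pursue. The graph of classes and pools has $I+K$ vertices, so the basic activities contain a cycle. Exchanging new assignments around the cycle leaves all queues and idle counts unchanged, and it uses no activity that the plan rejects. It does change the times at which agents next become free. The manager may therefore hope to cancel the fluctuations that ordinarily cost order $\sqrt n$ in a center with order $n$ agents.

We ask how much of this cost can be canceled once two simplifications, free interruption and exponential service, are removed. An exchange then has no effect until one of the calls involved ends. Its usefulness depends on the whole handling-time distribution, and especially on the shortest calls, whereas the plan sees only the means. The distinction is relevant because observed handling times are close to lognormal (Brown et al., 2005).

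We obtain three results under the assumptions summarized in the abstract. First, the optimal loss, divided by $n$, solves an explicit equation $n\varepsilon^2=\Lambda(\varepsilon)$, up to a logarithmic change in $n$ (Theorem 1). Second, we give a necessary and sufficient condition for the loss to be $o(\sqrt n)$ (Theorem 2). Third, under further conditions on the cycle and the determinant, we find the exact order for lognormal handling times and the exact exponent for gamma-like ones (Theorem 3). The lower bounds cover policies that use the elapsed time of every call. We do not treat time-varying demand or identify constants.

Section 2 discusses related work, and Section 3 gives the model. Section 4 introduces a linear control problem and states the general results. Section 5 describes the policy, and Section 6 treats specific distributions. Proofs are in the appendices.

## 2 Literature Review

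Value-based nominal plans originate with Harrison (2003). Atar (2005) proves asymptotic optimality at the $\sqrt n$ scale for many-server systems whose activities form a tree. The use of a cycle as a fast control is due to Atar et al. (2006). Their cycles contain a nonbasic activity and their service times are exponential. They keep queues empty over finite horizons, and their nonpreemptive result concerns two classes and two pools. Our cycles are basic, and we must keep both queues and idleness small indefinitely.

The closest results on the gap to a linear program concern finite-state models in discrete time. For restless bandits with $n$ arms and suitable regularity, Hong et al. (2024) show that local stability gives an exponentially small gap, while local instability forces a total gap of order at least $\sqrt n$. Hong et al. (2026) obtain a bounded total gap for locally stable weakly coupled decision processes. Outerness plays the role of local stability in our infinite-dimensional setting, and it is both necessary and sufficient.

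For reusable resources, Xie et al. (2024) prove logarithmic regret in overloaded loss networks, and Balseiro et al. (2025) obtain $o(\sqrt n)$ losses by pricing under general usage times. Their controls act on admissions and take effect at once. Gurushankar (2026) proves first-order optimality for value-based assignment with general bounded durations. We know of no earlier determination of the order of the loss in our setting.

Our method draws on linear control. The link between right-half-plane zeros and achievable accuracy is due to Kwakernaak and Sivan (1972). Lemma 2 is a standard Wiener–Hopf computation (Youla et al., 1976), and the approximation property of outer functions goes back to Beurling (1949). As in Reed (2009), we represent the state by a convolution equation. Our task is to connect these linear tools to the constrained queueing network in both directions.

## 3 Model

There are $I$ classes and $K$ pools. Activity $j$ serves class $b(j)$ with an agent of pool $k(j)$. Put $C_{ij}=1\{b(j)=i\}$ and $A_{kj}=1\{k(j)=k\}$.

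Each class is an original class or a rework class. A completion of activity $j$ sends the caller to class $l$ with probability $P_{jl}$, which can be positive only if $b(j)$ is original and $l$ is a rework class. The caller leaves with probability $q_j=1-\sum_lP_{jl}$, which we assume is positive. A waiting class $i$ caller abandons at rate $\theta_i>0$, and $\Theta=\operatorname{diag}(\theta_i)$.

In the $n$th system, arrivals are Poisson with rate vector $\lambda^n$ and the staffing vector is $N^n$, where $\lambda^n/n\to\lambda$ and $N^n/n\to\nu$. Original classes have $\lambda_i>0$, and rework classes have no external arrivals. The system starts empty.

The handling time of activity $j$ has distribution function $F_j$, tail $\bar F_j$ and mean $m_j$. Given the activity, the handling time and the destination are independent of each other and of the past.

**Assumption 1 (Handling times).** Each $F_j$ has a finite second moment and a density $f_j$ bounded by a constant multiple of $\bar F_j$.

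This covers lognormal laws, phase-type laws, and gamma laws of shape at least one.

A policy decides when to start each service, and a started service runs to completion. The policy may randomize, leave agents idle, and use the entire observed history. It does not see remaining handling times. We write $E(t)$, $B(t)$ and $S(t)$ for cumulative arrivals, starts and completions, $Y(t)$ for the queue lengths, and $Z(t)$ for the numbers of idle agents.

Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$, the policy, or the parameter $\varepsilon$ introduced below. Throughout, $n$ is large. We put
$$\overline{\mathbb E}X=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EX(t)\,dt .$$

### 3.1 System Manager's Objective

A completion of activity $j$ has mean value $\bar v_j$, net of transfer penalties. A waiting class $i$ caller costs $c_i$ per unit time, including expected abandonment penalties. In terms of start rates $\beta$, the planning problem is
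$$\text{maximize }\ \bar v\cdot\beta\quad\text{subject to}\quad (C-P^\top)\beta=\lambda,\quad A\operatorname{diag}(m)\beta\le\nu,\quad\beta\ge0. \tag{1}$$
Let $y$ and $z$ be optimal dual variables for the flow and capacity constraints. Put
$$r_j=y\cdot(C-P^\top)e_j+z_{k(j)}m_j-\bar v_j,\qquad \tilde c_i=c_i+\theta_iy_i,\qquad d=I+K.$$

**Assumption 2 (Nominal plan).** Problem (1) has an optimal solution with exactly $d$ positive components, called basic, whose constraint columns are linearly independent. All $z_k$ and all $\tilde c_i$ are positive, and $r_j>0$ for every nonbasic $j$.

Apart from $\tilde c_i>0$, these are the properties that Ata and Kaşıkaralar (2026, Appendix G) verify for their data. The added condition says that abandonment is costly at the shadow prices.

For large $n$, the same basis is optimal when $(\lambda^n,N^n)$ replaces $(\lambda,\nu)$. Let $\beta^n\in\mathbb R^d$ be the resulting basic start rates, each of order $n$. The nominal value rate is $y\cdot\lambda^n+z\cdot N^n$. The *loss* of a policy is
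$$\mathcal L=y\cdot\lambda^n+z\cdot N^n-\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\bar v\cdot S(T)-\int_0^Tc\cdot Y\,dt\Big],$$
and $\mathcal L_n$ is its infimum over policies.

**Lemma 1.** Every policy satisfies
$$\mathcal L=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T(\tilde c\cdot Y+z\cdot Z)\,dt+r\cdot B(T)\Big].$$
Every limit point of its mean basic completion rates is $\beta^n+O(\mathcal L)$.

## 4 Approximating Linear Control Problem

By Lemma 1, the manager wants to keep $W=(Y,Z)\in\mathbb R^d$ small. Consider an arrival, and a start of activity $j$ with handling time $\tau$ and destination $l$. Their *footprints* on $W$, at time $t\ge0$ afterward, are given by
$$\mathsf a(t)=\begin{pmatrix}e^{-\Theta t}\\0\end{pmatrix},\qquad 
\varphi(t)=\begin{pmatrix}e^{-\Theta t}e_{b(j)}-1\{t\ge\tau\}e^{-\Theta(t-\tau)}e_l\\ 1\{t<\tau\}e_{k(j)}\end{pmatrix},$$
where $e_l=0$ if the caller leaves. Let $M^a$ be the abandonment count minus $\int\Theta Y\,dt$. Solving the balance equation for $Y$ and counting busy agents gives the exact identity
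$$W(t)=(0,N^n)+\mathsf a*(dE-dM^a)(t)-\sum_{t_p\le t}\varphi_p(t-t_p), \tag{2}$$
where start $p$ occurs at time $t_p$ and has footprint $\varphi_p$.

Let $\mathsf h_j$ be the mean footprint of activity $j$, and let $\mathsf h$ be the $d\times d$ matrix of the basic columns $\mathsf h_j$. Writing hats for Laplace transforms, the matrix $H=\hat{\mathsf h}$ has columns
$$H_j(s)=\begin{pmatrix}(s+\Theta)^{-1}\big(e_{b(j)}-\hat f_j(s)\sum_lP_{jl}e_l\big)\\ p_j(s)\,e_{k(j)}\end{pmatrix},\qquad p_j(s)=\frac{1-\hat f_j(s)}s .$$
Since $F_j$ has a density and a finite mean, $|p_j(s)|\asymp(1+|s|)^{-1}$ on $\operatorname{Re}s\ge0$. Put $D=\det H$. Assumption 2 gives $D(0)\ne0$, and the planning constraints give
$$\varrho(t):=(0,N^n)+\mathsf a*\lambda^n(t)-\mathsf h*\beta^n(t)\to0\quad\text{as }t\to\infty. \tag{3}$$

Let $\mu(d\omega)=d\omega/(\pi(1+\omega^2))$ and $\|G\|_\mu^2=\int|G(\mathrm i\omega)|^2d\mu$, with the Frobenius norm for matrices. Let $\mathcal H^2$ consist of the functions $G$ for which $G(s)/(1+s)$ is the transform of a function in $L^2(\mathbb R_+)$. In the variable $\zeta=(1-s)/(1+s)$, this is the Hardy space of the disk, and $\int G\,d\mu=G(1)$.

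If a causal filter $\Phi$ converts the noise in (2) into corrections of the start rates, the remaining noise is multiplied by $\mathrm{Id}-H\Phi$. This suggests minimizing
$$J_\varepsilon(\Phi)=\|\mathrm{Id}-H\Phi\|_\mu^2+\varepsilon^2\|\Phi\|_\mu^2$$
over $d\times d$ matrices $\Phi\in\mathcal H^2$. The penalty stands in for the requirement that start rates be nonnegative. For $\varepsilon>0$, define
$$\Lambda(\varepsilon)=1-|D(1)|^2\exp\Big(-\int\log\det\big(H(\mathrm i\omega)^*H(\mathrm i\omega)+\varepsilon^2\,\mathrm{Id}\big)\,d\mu\Big). \tag{4}$$

**Lemma 2.** We have $\Lambda(\varepsilon)\le\min J_\varepsilon\le d\Lambda(\varepsilon)$. Some minimizer $\Phi_\varepsilon$ is the transform of a finite real matrix measure on $[0,\infty)$ and satisfies $\|H\Phi_\varepsilon\|\le1$ and $\|\Phi_\varepsilon\|\le1/\varepsilon$ in operator norm on the imaginary axis. Moreover, $0<\Lambda\le1$, and $\Lambda(\varepsilon)/\varepsilon^2$ is nonincreasing.

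### 4.1 Main Results

Put $\varepsilon_*(x)=\inf\{\varepsilon>0:\Lambda(\varepsilon)\le x\varepsilon^2\}$.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $\kappa$ such that, for all large $n$,
$$\varepsilon_*(\kappa n\log n)\ \le\ \frac{\mathcal L_n}n\ \le\ \varepsilon_*\Big(\frac n{\kappa\log n}\Big).$$

The function $D$ is called *outer* if $\log|D(1)|=\int\log|D(\mathrm i\omega)|\,d\mu$. This fails if $D$ has a zero with positive real part or contains a pure delay. For phase-type handling times, $D$ is rational, and such a zero is the only obstruction.

**Theorem 2.** Under Assumptions 1 and 2, $n^{1/3}\lesssim\mathcal L_n\lesssim\sqrt n$. If $D$ is outer, then $\mathcal L_n=o(\sqrt n)$. Otherwise $\mathcal L_n\asymp\sqrt n$.

## 5 Proposed Policy

The policy issues a *signal* for each basic activity $j$ at a stochastic rate $\beta_j(t)$, by thinning a Poisson clock of rate $2\beta_j^n$. At a signal it starts a service if a caller and an agent are available. Otherwise the signal is skipped. Let $L$ count the skipped signals, and define the noise
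$$\xi(t)=\mathsf a*(dE-\lambda^ndt)(t)-\Big[\sum_{t_p\le t}\varphi_p(t-t_p)+\mathsf h*dL(t)-\mathsf h*\beta(t)\Big].$$
The manager observes $\xi(t)$ at time $t$, because a footprint depends only on what has happened to the call so far.

Let $\varsigma=n^{-1/2}$ and $Q(s)=s/((s+\varsigma)(1+\varsigma s)^2)$. We write $G\xi$ for the convolution of $\xi$ with the measure whose transform is $G$. Define
$$u=\Phi_\varepsilon Q\xi,\qquad x=(\mathrm{Id}-H\Phi_\varepsilon)Q\xi,\qquad \ell=|x|.$$
The process $x$ is continuously differentiable with $x(0)=0$, so $\ell$ is absolutely continuous. The signal rates are
$$\beta_j(t)=\beta_j^n+u_j(t)-\dot\ell(t),\quad\text{truncated to }[0,2\beta_j^n]. \tag{5}$$

The term $u$ cancels most of the noise and leaves the signed error $x$. The term $-\dot\ell$ holds back $\ell$ starts of each activity, which supplies enough callers and agents to cover that error.

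**Proposition 1.** Under Assumptions 1 and 2, there is a constant $\kappa$ with the following property. If $\varepsilon\ge n^{-3/4}$ and $n\varepsilon^2\ge\kappa\Lambda(\varepsilon)\log n$, then policy (5) has loss
$$\mathcal L\lesssim\sqrt{n\Lambda(\varepsilon)}+n^{3/10}.$$

## 6 Specific Distributions and Test Problems

If the graph of basic activities is connected, it has exactly one cycle. Let $\eta_j$ alternate between $1$ and $-1$ along the cycle and vanish elsewhere. In this section, $j$ ranges over basic activities. We call the network *regular* if

- the basic graph is connected;
- $D$ has no zero in $\operatorname{Re}s\ge0$; and
- $\big|\sum_j\eta_jq_j\hat f_j(s)\big|\gtrsim\max_j|\hat f_j(s)|$ for large $|s|$ in that half-plane.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) Suppose that $\max_j|\hat f_j(s)|\asymp|s|^{-\gamma}$ for large $|s|$ in $\operatorname{Re}s\ge0$, as for gamma laws with smallest shape $\gamma\ge1$. Then $\mathcal L_n\gtrsim n^{\gamma/(2\gamma+1)}$. If the network is regular, then also
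$$\mathcal L_n\lesssim n^{\gamma/(2\gamma+1)}(\log n)^{1/(4\gamma+2)}.$$

(b) Suppose that the basic handling times are lognormal, and let $\sigma$ be the largest standard deviation of their logarithms. Then
$$\mathcal L_n\gtrsim\sqrt n\,\exp\Big(-\frac\sigma2\sqrt{\log n}\Big).$$
If the network is regular, this is the exact order of $\mathcal L_n$.

We have not removed the logarithmic factor in part (a).

To illustrate, take two classes, two pools, all four activities $ik$, and no transfers. Let $F_{21}=F_{22}$, $m_{11}\ne m_{12}$, $\bar v_{ik}=m_{ik}$ and $c_i>0$. Choose $\lambda=(2,2)$ and $\nu_k=m_{1k}+m_{2k}$. Assumption 2 holds with all start rates equal to one, $y=0$ and $z=(1,1)$. The determinant is
$$D(s)=\pm\frac{p_{22}(s)}{(s+\theta_1)(s+\theta_2)}\cdot\frac{\hat f_{11}(s)-\hat f_{12}(s)}s .$$

**Every exponent for one planning problem.** Fix $m_{12}=2$ and let the other means be one. Let $F_{11}=F_{21}=F_{22}$ be gamma with shape $\gamma\ge1$, and obtain $F_{12}$ by adding an independent unit exponential. Then $(\hat f_{11}-\hat f_{12})/s=\hat f_{11}/(1+s)$, so the network is regular and
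$$\mathcal L_n=n^{\gamma/(2\gamma+1)+o(1)}.$$
These exponents fill $[1/3,1/2)$. If instead $F_{11}$ is Erlang with two phases and $F_{12}$ is exponential, with the same means, then $D(4)=0$ and $\mathcal L_n\asymp\sqrt n$.

**A regular lognormal network.** Let $F_{12}=F_{21}=F_{22}$ be lognormal. Let $\hat f_{11}(s)=\hat f(\delta s)$, where $f$ is lognormal with a larger log-standard deviation and $0<\delta\le1$. Lognormal laws are weak limits of convolutions of gamma laws (Thorin, 1977), so $|\hat f(\delta s)|\ge|\hat f(s)|$ on $\operatorname{Re}s\ge0$.

By (13) below, $|\hat f_{12}|<\frac12|\hat f_{11}|$ outside a half-disk that does not depend on $\delta$. Inside that half-disk, $(\hat f_{11}-\hat f_{12})/s=p_{12}-p_{11}$ has no zero for small $\delta$, because $|p_{11}|\le m_{11}\to0$. The network is then regular, and Theorem 3(b) gives its exact order.

## References

Asmussen, S., Jensen, J. L., and Rojas-Nandayapa, L. (2016). On the Laplace transform of the lognormal distribution. *Methodol. Comput. Appl. Probab.*, 18.

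Ata, B. and Kaşıkaralar, E. (2026). Dynamic skill-based routing for call centers with transfers: A value-based framework. arXiv:2610.25050.

Atar, R. (2005). Scheduling control for queueing systems with many servers: Asymptotic optimality in heavy traffic. *Ann. Appl. Probab.*, 15.

Atar, R., Mandelbaum, A., and Shaikhet, G. (2006). Queueing systems with many servers: Null controllability in heavy traffic. *Ann. Appl. Probab.*, 16.

Balseiro, S. R., Ma, W., and Zhang, W. (2025). Dynamic pricing for reusable resources: The power of two prices. *Oper. Res.*, doi:10.1287/opre.2023.0475.

Beurling, A. (1949). On two problems concerning linear transformations in Hilbert space. *Acta Math.*, 81.

Brown, L., Gans, N., Mandelbaum, A., Sakov, A., Shen, H., Zeltyn, S., and Zhao, L. (2005). Statistical analysis of a telephone call center: A queueing-science perspective. *J. Amer. Statist. Assoc.*, 100.

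Dyakonov, K. and Khavinson, D. (2006). Smooth functions in star-invariant subspaces. *Contemp. Math.*, 393.

Gohberg, I. C. and Krein, M. G. (1958). Systems of integral equations on a half line with kernels depending on the difference of arguments. *Uspekhi Mat. Nauk*, 13.

Gurushankar, K. (2026). LAG: A mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038.

Harrison, J. M. (2003). A broader view of Brownian networks. *Ann. Appl. Probab.*, 13.

Hoffman, K. (1962). *Banach Spaces of Analytic Functions*. Prentice-Hall.

Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2024). Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

Hong, Y., Zhang, X., Xie, Q., Chen, Y., and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

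Kwakernaak, H. and Sivan, R. (1972). The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control*, 17.

McCoy, N. H. (1942). Remarks on divisors of zero. *Amer. Math. Monthly*, 49.

Reed, J. (2009). The $G/GI/N$ queue in the Halfin–Whitt regime. *Ann. Appl. Probab.*, 19.

Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.*

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 23.

Xie, X., Gurvich, I., and Küçükyavuz, S. (2024). Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks. *Oper. Res.*, doi:10.1287/opre.2022.0429.

Youla, D. C., Jabr, H. A., and Bongiorno, J. J. (1976). Modern Wiener–Hopf design of optimal controllers, Part II. *IEEE Trans. Automat. Control*, 21.

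## A Derivation of the Preliminary Results

We use Bernstein's inequality in the following form (van de Geer, 1995). If a real martingale starts at zero, has jumps bounded by $\Delta$, and has predictable quadratic variation at most $v$, then its terminal value $X$ satisfies
$$\mathbb P(|X|\ge a)\le2\exp\big(-a^2/(2v+2\Delta a)\big). \tag{6}$$

**Proof of Lemma 1.** Bounded hazard rates give the completions an intensity of $O(n)$. The starts in an interval number at most the completions plus the agents. The total queue is dominated by an $M/M/\infty$ system with arrival rate $O(n)$. Hence $W(t)$ and $B(t+1)-B(t)$ have $L^2$ norms $O(n)$, uniformly in $t$.

The expected unfinished work of activity $j$ at time $T$ is $\mathbb E\int_0^T\big(\int_{T-t}^\infty\bar F_j\big)dB_j(t)$. This is $O(n)$ by the second-moment assumption. Also $B-S=O(n)$. Balancing callers and work gives, uniformly in $T$,
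$$(C-P^\top)\,\mathbb EB(T)=\lambda^nT-\Theta\,\mathbb E\!\int_0^T\!Y\,dt+O(n),$$
$$A\operatorname{diag}(m)\,\mathbb EB(T)=N^nT-\mathbb E\!\int_0^T\!Z\,dt+O(n).$$
Multiplying by $y$ and $z$ and adding proves the formula for $\mathcal L$. It follows that $\overline{\mathbb E}|W|$ and the mean nonbasic start rates are $O(\mathcal L)$. Inverting the basis in the two displays proves the second claim. ∎

**Proof of Lemma 2.** We use the factorization theorem of Gohberg and Krein (1958). Suppose that a matrix function on the imaginary axis is a constant plus the Fourier transform of an integrable function, and is uniformly positive definite. Then it equals $\Omega^*\Omega$, where each of $\Omega$ and $\Omega^{-1}$ is a constant plus the Laplace transform of a function in $L^1(\mathbb R_+)$.

Apply this to $H^*H+\varepsilon^2\mathrm{Id}$. Then $H\Omega^{-1}$ and $\varepsilon\Omega^{-1}$ are contractions on the axis, and hence in the half-plane. Put $\Sigma=H(1)\Omega(1)^{-1}$. Since $\int G\,d\mu=G(1)$ on $\mathcal H^2$,
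$$J_\varepsilon(\Phi)=d-2\operatorname{Re}\operatorname{tr}\big(\Sigma\,(\Omega\Phi)(1)\big)+\|\Omega\Phi\|_\mu^2=d-|\Sigma|^2+\|\Omega\Phi-\Sigma^*\|_\mu^2 .$$
Thus $\Omega^{-1}\Sigma^*$ is a minimizer and satisfies the norm bounds. By convexity, both properties persist when we take the real part of its measure.

Let $a_1,\dots,a_d\in[0,1]$ be the squared singular values of $\Sigma$. The minimum equals $\sum_i(1-a_i)$. Since $\log|\det\Omega|$ is bounded and harmonic, (4) gives $\Lambda=1-\prod_ia_i$. The two-sided bound follows.

The integral in (4) is concave in $\varepsilon^2$, so $\Lambda$ is too. Positivity follows from $\log|D(1)|\le\int\log|D|\,d\mu$. A positive concave function of $\varepsilon^2$, divided by $\varepsilon^2$, is nonincreasing. ∎

## B Derivation of the Upper Bound

This appendix proves Proposition 1.

**Concentration.** Enlarge the filtration so that each handling time and destination is revealed when the service starts. Arrivals, executed signals and skipped signals then form a marked point process of intensity $O(n)$. Their marks are a column of $\mathsf a$, $-\varphi$ and $-\mathsf h_j$, respectively, and $\xi$ is the compensated sum of these footprints. Every footprint is bounded, and its transform on the axis is $O(\min\{1+\tau,1/|\omega|\})$, with $\tau=0$ for the nonrandom ones.

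For fixed $t$, the variable $G\xi(t)$ is therefore the terminal value of a martingale on $[0,t]$. By Plancherel's theorem and $\mathbb E\tau^2<\infty$, its predictable quadratic variation is $O(n\|G\|_\mu^2)$. By Fourier inversion, its jumps are $O(\int|G(\mathrm i\omega)|\,d\omega/|\omega|)$. They are also bounded by a constant times the total variation of the measure of $G$.

The measure of $Q$ has total variation at most 2. On the axis, $|Q|\le1$ and
$$\|1-Q\|_\mu^2\lesssim\varsigma,\qquad \|sQ\|_\mu^2+\int|Q|\,d\omega\lesssim\varsigma^{-1},\qquad\int|Q|\,\frac{d\omega}{|\omega|}\lesssim\log n .$$
Lemma 2 now gives $\mathbb E\ell(t)\lesssim\sqrt{n\Lambda(\varepsilon)}$, together with the following bounds up to constants.

| Variable | Quadratic variation | Jump size |
|---|---|---|
| $u(t)$ | $n\Lambda/\varepsilon^2\le n^2/(\kappa\log n)$ | $n^{3/4}\log n$ |
| $\dot x(t)$ | $n^{3/2}$ | $n^{1/2}$ |
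| $(1-Q)\xi(t)$ | $n^{1/2}$ | $1$ |

Let $\vartheta=\beta^n+u-\dot\ell\mathbf 1-\beta$ be the truncation error in (5). Then $|\vartheta|\lesssim(|u|+|\dot x|-\min_j\beta_j^n)^+$. Integrating (6) gives $\mathbb E|\vartheta(t)|\lesssim1$ if $\kappa$ is large enough.

**Decomposition of the state.** Equations (2) and (3) give
$$W=\xi-\mathsf h*(\beta-\beta^n)+\mathsf h*dL-\mathsf a*dM^a+\varrho .$$
Substitute (5) and use $\mathsf h*(\dot\ell\mathbf 1)=\ell\,\mathsf h(0)\mathbf 1+\mathsf h'*(\ell\mathbf 1)$. We obtain
$$W=\big[x+\ell\,\mathsf h(0)\mathbf 1\big]+\mathsf h*dL+R, \tag{7}$$
$$R=(1-Q)\xi+\mathsf h'*(\ell\mathbf 1)+\mathsf h*\vartheta-\mathsf a*dM^a+\varrho .$$
The matrix $\mathsf h(0)$ is the incidence matrix of the basic graph. Every class and pool has a basic activity, by invertibility of the basis and flow balance. Hence the bracket in (7) is componentwise nonnegative and is $O(\ell)$.

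**The remainder.** Write $X^\sharp(t)=\sup_{[t,t+1]}|X|$. Assumption 1 gives $|\mathsf h|+|\mathsf h'|\lesssim\varpi$, where
$$\varpi(t)=\max_ie^{-\theta_it/2}+\max_j\bar F_j(t/2)$$
is nonincreasing and integrable. Consequently $\overline{\mathbb E}(\varpi*X)^\sharp\lesssim\overline{\mathbb E}X$ for $X\ge0$. The same bound holds for a counting measure, with its mean rate on the right. This handles the terms containing $\ell$ and $\vartheta$. Doob's inequality gives $\overline{\mathbb E}(\mathsf a*dM^a)^\sharp\lesssim(\overline{\mathbb E}|Y|)^{1/2}$.

For the first term of $R$, let $\mathcal N$ count arrivals, signals and completions. It has intensity $O(n)$ in the observed filtration. The process $\xi$ has bounded jumps at these events, and $|\dot\xi|\lesssim n+\varpi*d\mathcal N$ between them. By Minkowski's inequality, the variation of $\xi$ over any interval of length $1/n$ has $L^{20}$ norm $O(1)$. The same is then true of $(1-Q)\xi$.

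At each fixed time, (6) bounds the $L^{20}$ norm of $(1-Q)\xi$ by $O(n^{1/4})$. Taking the maximum over $n$ intervals costs a factor $n^{1/20}$. Altogether,
$$\overline{\mathbb E}R^\sharp\lesssim\sqrt{n\Lambda(\varepsilon)}+n^{3/10}+(\overline{\mathbb E}|Y|)^{1/2}. \tag{8}$$

**Skipped signals.** The only negative entries of $\mathsf h$ lie in rows of rework classes and columns of original activities. Let $j$ be an original activity, and consider its last skipped signal in $(t,t+1]$, if there is one. At that moment $Y_{b(j)}=0$ or $Z_{k(j)}=0$. The corresponding row of (7) gives
$$\min\{e^{-\theta_{b(j)}},\bar F_j(1)\}\,\big(L_j(t+1)-L_j(t)\big)\le R^\sharp(t).$$
The minimum is positive because the hazard rate is bounded. Thus original activities are skipped at mean rate $O(\overline{\mathbb E}R^\sharp)$.

For a rework activity, the same inequality holds after we add to its right side a constant multiple of $\sum_{j'}(\varpi*dL_{j'})^\sharp$, summed over original activities. Its mean skip rate therefore obeys the same bound.

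Returning to (7) and (8),
$$\overline{\mathbb E}|W|\lesssim\sqrt{n\Lambda(\varepsilon)}+n^{3/10}+(\overline{\mathbb E}|W|)^{1/2}.$$
The left side is finite, so the last term can be absorbed. The policy uses only basic activities, and Lemma 1 completes the proof. ∎

## C Derivation of the Lower Bounds

Proposition 1 with $\varepsilon^2=\kappa\log n/n$ gives $\mathcal L_n\lesssim\sqrt n$. It therefore suffices to consider a policy with $\mathcal L\le n^{2/3}$.

Let $M$ be the sum of $E(t)-\lambda^nt$ and the routing martingale, which jumps by $e_l-\sum_{l'}P_{jl'}e_{l'}$ when activity $j$ completes with destination $l$. It has bounded jumps and intensity $O(n)$.

The covariance matrix of a routing jump dominates $q_j\operatorname{diag}(P_{jl})_l$. Every rework class receives transfers from a basic activity, again by invertibility and flow balance. By Lemma 1, every limit point $\Gamma$ of $\mathbb E[M(T)M(T)^\top]/T$ has smallest eigenvalue of order $n$.

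Split each $\varphi_p$ in (2) into its mean, its fluctuation due to $\tau_p$, and its fluctuation due to the destination. With $B_{\mathrm b}$ denoting the basic starts, we get
$$\tilde W=\mathsf a*dM-\mathsf h*(dB_{\mathrm b}-\beta^ndt)-\chi, \tag{9}$$
where
$$\tilde W=W+\mathsf a*dM^a+\sum_{j\text{ nonbasic}}\mathsf h_j*dB_j-\varrho,\qquad 
\chi(t)=\sum_{t_p\le t}\big(\bar\varphi_p-\mathsf h_{j_p}\big)(t-t_p).$$
Here $j_p$ is the activity of start $p$, and $\bar\varphi_p$ is $\varphi_p$ averaged over the destination. Lemma 1 and its proof give $\overline{\mathbb E}|\tilde W|\lesssim\mathcal L$ and $\mathbb E|\tilde W(t)|^2\lesssim n^2$.

The variable $\chi(t)$ is orthogonal to every square-integrable stochastic integral against $M$. Indeed, its $p$th term has mean zero given the observed history through $t_p$, so it is orthogonal to the integral up to that time. It is also orthogonal to the rest of the integral, because $M$ remains a martingale when handling times, but not destinations, are revealed at the starts.

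### C.1 Test Functions

For a row vector $\alpha$ of finite complex measures on $[0,\infty)$, write $\|\alpha\|$ for its total variation and put
$$(\alpha\circ\mathsf g)(t)=\int_{[t,\infty)}\alpha(dt')\,\mathsf g(t'-t),\qquad t\ge0.$$

**Lemma 3.** If $g=\alpha\circ\mathsf a$ satisfies $\|g\|_\infty\le\sqrt n\,\|g\|_2$, then
$$\sqrt n\,\|g\|_2\lesssim\|\alpha\|\,\mathcal L+n\|\alpha\circ\mathsf h\|_1 .$$

*Proof.* Let $X_t=\int_{(t,\infty)}g(t'-t)\,dM(t')$. By (9),
$$\int\alpha(dt')\tilde W(t+t')=X_t-\int_{(t,\infty)}(\alpha\circ\mathsf h)(t'-t)\,dB_{\mathrm b}(t')-\int\alpha(dt')\chi(t+t')+O_t, \tag{10}$$
where $O_t$ is known at time $t$.

Let $X_t^\circ$ be the integral defining $X_t$, stopped when its modulus reaches $\kappa_0\sqrt n\|g\|_2$. By Doob's inequality, stopping has probability $O(\kappa_0^{-2})$. Hence
$$\mathbb E|X_t^\circ|^2\ge\mathbb E|X_t|^2-O(\kappa_0^{-2}n\|g\|_2^2).$$
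For a large fixed $\kappa_0$, the bound on $\Gamma$ gives $\overline{\mathbb E}|X^\circ|^2\gtrsim n\|g\|_2^2$. The hypothesis on $g$ gives $|X_t^\circ|\lesssim\sqrt n\|g\|_2$.

Multiply (10) by the conjugate of $X_t^\circ$ and take expectations. The last two terms vanish, and $X_t$ contributes $\mathbb E|X_t^\circ|^2$. Averaging over $t$, and using that starts have mean rate $O(n)$, gives
$$n\|g\|_2^2\lesssim\sqrt n\|g\|_2\big(\|\alpha\|\mathcal L+n\|\alpha\circ\mathsf h\|_1\big).\qquad∎$$

For $1/n\le\delta\le1$, let $\alpha$ have an atom $(\mathbf 1^\top,-\mathbf 1^\top)$ at $\delta$ and density $(\mathbf 1^\top\Theta,0)$ on $[0,\delta]$. On that interval, $g=\mathbf 1^\top$ and $(\alpha\circ\mathsf h_j)(t)=q_jF_j(\delta-t)$. Both vanish afterward. Thus
$$\sqrt{n\delta}\lesssim\mathcal L+n\delta\max_{j\text{ basic}}F_j(\delta). \tag{11}$$
Since $F_j(\delta)\lesssim\delta$, taking $\delta$ to be a small multiple of $n^{-1/3}$ gives $\mathcal L\gtrsim n^{1/3}$.

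### C.2 The Case in Which $D$ Is Not Outer

We construct a fixed integrable $\alpha$ with $\alpha\circ\mathsf h=0$ and $\alpha\circ\mathsf a\ne0$. Lemma 3 then gives $\mathcal L\gtrsim\sqrt n$. We need two facts about the disk.

1. If a nonzero analytic function is continuous on the closed disk, the singular measure of its inner factor is carried by its boundary zeros (Hoffman, 1962, Chapters 5–6).
2. Suppose that an inner function $\Xi$ has a zero, or that its singular measure charges a closed subset $\mathcal Z$ of the circle with $\int\log\operatorname{dist}(\zeta,\mathcal Z)\,|d\zeta|>-\infty$. Then $\mathcal H^2\ominus\Xi\mathcal H^2$ contains a nonzero function that is $C^\infty$ on the circle (Dyakonov and Khavinson, 2006).

The second-moment assumption makes $D$ Lipschitz on $\operatorname{Re}s\ge0$, and $D(s)=O(1/|s|)$. In the disk variable,
$$|D(\zeta)-D(\zeta')|\lesssim\min\Big\{\frac{|\zeta-\zeta'|}{|1+\zeta||1+\zeta'|},\ |1+\zeta|+|1+\zeta'|\Big\}\lesssim|\zeta-\zeta'|^{1/3}.$$
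Since $\log|D|$ is integrable on the circle, the boundary zero set of $D$ satisfies the integral condition in the second fact. The inner factor of $D$ is nonconstant, so there is a nonzero function $\sum_ia_i\zeta^i$ orthogonal to $D\mathcal H^2$ with rapidly decreasing coefficients.

The function with Laplace transform $\zeta^i/(1+s)$ has $L^1$ norm $O(i+1)$, by Cauchy–Schwarz and Plancherel's theorem applied to the transform and its derivative. Summing and conjugating yields a nonzero $\alpha_0\in L^1(\mathbb R_+)$ with $\alpha_0\circ\mathsf d=0$, where $\hat{\mathsf d}=D$.

We pass to a vector by the argument of McCoy (1942). Form the minors of $\mathsf h$ with convolution as the product, and note that $(\alpha_0\circ\mathsf g)\circ\mathsf g'=\alpha_0\circ(\mathsf g*\mathsf g')$. Choose a minor of largest order that does not annihilate $\alpha_0$, allowing the empty minor. Its order is less than $d$, so we may adjoin one more row.

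For each row of the resulting array, let the corresponding entry of $\alpha$ be $\alpha_0$ acted on by the signed minor that omits this row. Set the other entries to zero. Then $\alpha\ne0$. By Laplace expansion, each $\alpha\circ\mathsf h_j$ is $\alpha_0$ acted on by a larger minor or by a determinant with a repeated column. Hence $\alpha\circ\mathsf h=0$.

Suppose that $\alpha\circ\mathsf a=0$. Differentiation shows that the class entries of $\alpha$ vanish. Then $\alpha_k\circ\bar F_j=0$ for each pool $k$ and each basic activity $j$ of that pool. Differentiating again gives $\alpha_k=\alpha_k\circ f_j$. Iterating, $\alpha_k=\alpha_k\circ f_j^{*i}$, which tends to zero in $L^1$ as $i\to\infty$. This contradicts $\alpha\ne0$ and completes the construction.

### C.3 From a Policy to a Linear Filter

Put $\varepsilon=\mathcal L/n$. We show that
$$\Lambda(\varepsilon)\lesssim\varepsilon^2n\log n. \tag{12}$$

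Let $X$ be an adapted process with bounded second moments. For $g\in L^2(\mathbb R)$, consider
$$\frac1T\int_0^T\mathbb E\big[X(t)\,(g*dM)(t)^\top\big]dt .$$
This linear functional is bounded uniformly in $T$, and it vanishes when $g$ is supported on the negative axis. It is therefore represented by a matrix function in $L^2(\mathbb R_+)$. Choose a sequence $T\to\infty$ along which $\Gamma$ exists and these functions converge weakly for the finitely many processes used below. Call the limit $\mathcal K_X$.

Fubini's theorem at finite $T$, with boundary errors that vanish as $T\to\infty$, gives $\mathcal K_{\mathsf g*X}=\mathsf g*\mathcal K_X$ for $\mathsf g\in L^1(\mathbb R_+)$. The martingale isometry gives $\mathcal K_{\mathsf a*dM}=\mathsf a\Gamma$, and orthogonality gives $\mathcal K_\chi=0$.

Let $\pi(t)=\sqrt n\,e^{-\sqrt nt}1\{t\ge0\}$ and $U=\pi*(dB_{\mathrm b}-\beta^ndt)$. Then $\overline{\mathbb E}|U|\lesssim n$ and $\mathbb E|U(t)|^2\lesssim n^3$. Equation (9) yields
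$$\pi*\mathcal K_{\tilde W}+\mathsf h*\mathcal K_U=\pi*\mathsf a\,\Gamma .$$

To bound these kernels, let $\|g\|_2=1$ and $g'=\pi(-\cdot)*g$. Then $\|g'\|_2\le1$ and $\|g'\|_\infty\le n^{1/4}$. By (6), the part of $|g'*dM|$ above a large multiple of $\sqrt{n\log n}$ has $L^2$ norm at most $n^{-2}$. Splitting at that level and taking the supremum over $g$ gives
$$\|\pi*\mathcal K_X\|_2\lesssim\sqrt{n\log n}\ \overline{\mathbb E}|X|+1\qquad\text{for }X=\tilde W,\ U.$$

Put $\mathsf u=\pi*\mathcal K_U\,\Gamma^{-1}$. We have $\|\mathsf a-\pi*\pi*\mathsf a\|_2\lesssim n^{-1/4}$, which is $O(\varepsilon\sqrt n)$ because $\mathcal L\gtrsim n^{1/3}$. It follows that
$$\|\mathsf a-\mathsf h*\mathsf u\|_2+\varepsilon\|\mathsf u\|_2\lesssim\varepsilon\sqrt{n\log n}.$$

Take $\Phi_{\mathcal I}(s)=\hat{\mathsf u}(s)(s+\Theta)$ as the first $I$ columns of a filter $\Phi$, and let $\mathrm{Id}_{\mathcal I}$ be the first $I$ columns of the identity. By Plancherel's theorem, these columns contribute $O(\varepsilon^2n\log n)$ to $J_\varepsilon(\Phi)$.

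For pool $k$, choose one of its basic activities $j$. Then $H_j/p_j=e_{I+k}+\mathrm{Id}_{\mathcal I}\,w_j$ for a bounded analytic vector $w_j$. Take column $I+k$ of $\Phi$ to be
$$\phi=\frac{e_j}{(1+\varepsilon s)p_j}-\Phi_{\mathcal I}w_j .$$
Its error is
$$e_{I+k}-H\phi=\frac{\varepsilon s}{1+\varepsilon s}\,\frac{H_j}{p_j}-(\mathrm{Id}_{\mathcal I}-H\Phi_{\mathcal I})w_j .$$
This column contributes $O(\varepsilon+\varepsilon^2n\log n)$ to $J_\varepsilon(\Phi)$. Since $n\varepsilon\ge1$, Lemma 2 gives (12).

## D Derivation of the Theorems

**Proof of Theorem 1.** Take $\kappa$ large enough for both (12) and Proposition 1. Inequality (12) gives the lower bound.

For the upper bound, let $\varepsilon$ satisfy $n\varepsilon^2\ge\kappa\Lambda(\varepsilon)\log n$. If $\varepsilon<n^{-3/4}$, then $n^{-3/4}$ satisfies the same inequality by Lemma 2. Proposition 1 would then give $\mathcal L_n\lesssim n^{3/10}$, contrary to Appendix C.1. Hence Proposition 1 applies to $\varepsilon$. Its term $n^{3/10}$ can be absorbed because $\mathcal L_n\gtrsim n^{1/3}$, so
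$$\mathcal L_n\lesssim\sqrt{n\Lambda(\varepsilon)}\le\frac{n\varepsilon}{\sqrt{\kappa\log n}} .$$
Thus $\mathcal L_n\le n\varepsilon$ for large $n$. Take the infimum over $\varepsilon$. ∎

**Proof of Theorem 2.** The lower bounds are in Appendices C.1 and C.2. Proposition 1 with $\varepsilon^2=\kappa\log n/n$ gives $\mathcal L_n\lesssim\sqrt{n\Lambda(\varepsilon)}+n^{3/10}$, which is always $O(\sqrt n)$. If $D$ is outer, monotone convergence in (4) gives $\Lambda(\varepsilon)\to0$ as $\varepsilon\to0$. ∎

**Proof of Theorem 3.** *Lower bounds.* In case (a), $F_j(\delta)\le e\,\hat f_j(1/\delta)\lesssim\delta^\gamma$. Apply (11) with $\delta$ a small multiple of $n^{-1/(2\gamma+1)}$.

In case (b), take $\delta$ to be the smallest basic median times $\exp(-\sigma\sqrt{\log n})$. The Gaussian tail bound gives $F_j(\delta)\le n^{-1/2}$, so the last term of (11) is $o(\sqrt{n\delta})$.

*The lognormal transform.* Let $f$ be lognormal with median $\bar m$ and log-standard deviation $\sigma$. Let $w$ be the principal solution of $we^w=\sigma^2\bar ms$. The substitution used by Asmussen et al. (2016) gives
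$$\hat f(s)=\frac{e^{-(w^2+2w)/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\frac w{\sigma^2}(e^t-1-t)-\frac{t^2}{2\sigma^2}\Big)dt .$$
For $s>0$, this follows by shifting the Gaussian variable by $w$. It extends analytically to the right half-plane, where $\operatorname{Re}w>0$ and $|\operatorname{Im}w|\le\pi/2$, and by continuity to the axis.

As $|s|\to\infty$, Laplace's method shows that the integral is asymptotic to $\sigma\sqrt{2\pi/w}$. If $|s|=ae^a$, then $\operatorname{Re}w=a+O(1)$. Therefore, uniformly in the closed half-plane,
$$-\log|\hat f(s)|=\frac{a^2}{2\sigma^2}+O(a). \tag{13}$$

*A bound on $\Lambda$.* Suppose that the network is regular. Multiply the class rows of $H$ by $s+\theta_i$ and the pool rows by $s$. The result is the incidence matrix $\mathsf h(0)$ plus a perturbation that is linear in the $\hat f_j$.

By connectedness, $\mathsf h(0)$ has corank one, with right null vector $\eta$ and left null vector $(\mathbf 1^\top,-\mathbf 1^\top)$. The left null vector applied to column $j$ of the perturbation gives $q_j\hat f_j$. The determinant is thus a nonzero multiple of $\sum_j\eta_jq_j\hat f_j$, plus $O(\max_j|\hat f_j|^2)$. For large $|s|$, regularity yields
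$$|D(s)|\gtrsim|s|^{-d}\max_j|\hat f_j(s)|,\qquad\|H(s)^{-1}\|\lesssim\frac{|s|}{\max_j|\hat f_j(s)|}.$$

Since $D$ has no finite zero in the closed half-plane, the first fact in Appendix C.2 shows that its inner factor is a pure delay. The lower bound on $|D|$ excludes a positive delay in both cases. Hence $D$ is outer, and (4) gives
$$\Lambda(\varepsilon)\le-\log(1-\Lambda(\varepsilon))\le d\int\log\big(1+\varepsilon^2\|H(\mathrm i\omega)^{-1}\|^2\big)\,d\mu . \tag{14}$$

*Upper bound in (a).* Here $\|H(\mathrm i\omega)^{-1}\|\lesssim(1+|\omega|)^{1+\gamma}$, so (14) gives $\Lambda(\varepsilon)\lesssim\varepsilon^{1/(1+\gamma)}$. Apply Proposition 1 with $\varepsilon$ a large multiple of $(\log n/n)^{(1+\gamma)/(2\gamma+1)}$.

*Upper bound in (b).* Write $|\omega|=ae^a$, so that $d\mu\lesssim e^{-a}da/(1+a)$. By (13), there is a constant $a_0\ge0$ with
$$\log\|H(\mathrm i\omega)^{-1}\|\le\frac{(a+a_0)^2}{2\sigma^2}\qquad\text{for all }a\ge0.$$
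Put $a_\varepsilon=\sigma\sqrt{2\log(1/\varepsilon)}-a_0$ and let $\varepsilon$ be small. For $t\ge0$, the integrand in (14) is $O(1+t(a_\varepsilon+t))$ at $a=a_\varepsilon+t$. At $a=a_\varepsilon-t\ge0$, it is at most $e^{-ta_\varepsilon/\sigma^2}\le e^{-2t}$. Both ranges contribute $O(e^{-a_\varepsilon})$, so
$$\Lambda(\varepsilon)\lesssim\exp\big(-\sigma\sqrt{2\log(1/\varepsilon)}\big).$$
For $\varepsilon^2=\kappa\log n/n$, the square root equals $\sqrt{\log n}-o(1)$. Proposition 1 then gives $\mathcal L_n\lesssim\sqrt n\exp(-\frac\sigma2\sqrt{\log n})$. ∎
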